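# The Complexity of Robust Minimal Controllability with Repeated Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust minimal controllability problem asks for the sparsest input matrix that keeps an $n$-state linear system controllable after any $s$ inputs fail. For dynamics with distinct eigenvalues it is a set multi-covering problem, and can be approximated within $\mathcal O(\log n)$. We determine its complexity for arbitrary rational dynamics when $s$ is part of the input. Unless P = NP, no polynomial-time algorithm approximates it within $n^{1-\varepsilon}$, or within $(s+1)^{1-\varepsilon}$, for any fixed $0<\varepsilon<1$. This holds even for Laplacians of weighted undirected graphs with a known eigenbasis and at most one repeated eigenvalue, of unbounded multiplicity. Both exponents are optimal, since replicating a nominal design achieves the factors $n$ and $(s+1)(1+\ln n)$. We also show that the decision version for arbitrary rational dynamics is $\Sigma_2^p$-complete. Both results rest on a local-to-global theorem for sparse signed functions on binary vector spaces.

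## I. Introduction

A controlled network should remain controllable when some of its actuators break down or are disabled by an attacker. The obvious protection against $s$ failures is to install $s+1$ copies of a nominal design. This can be very wasteful, because actuators at different states can back each other up. There are systems in which $n$ actuators do the work of about $n^2/4$ replicated ones. This leads to the following question.

$\mathcal Q$: *When a system admits a fault-tolerant design that is much cheaper than replication, can such a design be found efficiently?*

Pequito, Ramos, Kar, Aguiar and Ramos [1] formalized the design task as the *robust minimal controllability problem* (rMCP). They answered $\mathcal Q$ affirmatively for dynamics with distinct eigenvalues, where the rMCP is a set multi-covering problem and greedy selection loses a factor $\mathcal O(\log n)$. Without failures, a logarithmic factor is achievable for every dynamics' matrix. One might therefore expect distinct eigenvalues to be only a technical convenience.

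We show that the assumption is essential. Unless P = NP, one repeated eigenvalue raises the best achievable factor to $n^{1-o(1)}$, and replication is essentially the best efficient method in the worst case.

**Related Work:** Olshevsky [2] introduced the minimal controllability problem (MCP), which is the case $s=0$, and proved logarithmic upper and lower bounds on its approximability. Zhang and Zhou [5] treated repeated eigenvalues without failures. Ballotta and Joseph [3] extended the multi-covering description, and NP-completeness, to robust actuator selection with bounded multiplicities under a full-spark assumption. See [4] for a survey. Verifying the robustness of a given design is coNP-complete [6], [7]. The related fault-tolerant basis problem for linear matroids is NP-hard and coNP-hard [8]. None of these results gives a polynomial approximation gap for the rMCP or places it at the second level of the polynomial hierarchy.

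The closest result is due to Hair and Sahai [9]. They prove that the minimum distance of a linear code, over any field, is NP-hard to approximate within $n^{1-\varepsilon}$. In our setting this concerns the *attacker*, who needs one sparse eigenvector. It does not settle the *designer's* problem, because $s+1$ extra actuators protect any one eigenvector. We need an eigenspace that either has no sparse vectors at all, or has sparse vectors spread so evenly that every state meets only an $n^{-1+\varepsilon}$ fraction of them.

Our proof does not invoke [9], but it shares two ingredients with that work. These are the signed tables with consistent marginals of [10], and the use of lossless expanders, extended coordinatewise, to match entries of neighboring tables. We also borrow comparisons of planes [14], [15], recursive composition [16], and the weight-reducing step of expander decoding [17]. Randomizing a witness to obtain hardness of covering is an idea of Feige and Kilian [11]. Prescribing the left-eigenvectors of a hard instance follows [2]. ∘

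**Main Contributions** are the following, for rational dynamics and with $s$ part of the input: (*i*) we prove that the rMCP cannot be approximated within $n^{1-\varepsilon}$ or $(s+1)^{1-\varepsilon}$ unless P = NP, even for weighted Laplacians with at most one repeated eigenvalue; (*ii*) we observe that replication matches both exponents; (*iii*) we prove that the decision version for general dynamics is $\Sigma_2^p$-complete; and (*iv*) we construct small systems of marginal equations all of whose sparse solutions come from sparse global objects. ∘

Section II states the problems and Section III collects the tools. Section IV presents the results and Section V illustrates them. All proofs are in the Appendix.

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. The number of non-zero entries of a vector, matrix or function is $\|\cdot\|_0$, and $\operatorname{supp}$ denotes the set of their positions. For $\omega\in\mathbb N^n$ and $\mathcal F\subseteq[n]$, let $\omega(\mathcal F)=\sum_{i\in\mathcal F}\omega_i$, where $0\in\mathbb N$. The all-ones vector is $\mathbf 1$.

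## II. Problems Statement

Consider the system
$$x(k+1)=Ax(k)+Bu(k),\qquad A\in\mathbb Q^{n\times n}.$$
Everything below applies equally in continuous time. A real matrix $B$ *tolerates $s$ failures* if the system is controllable after the deletion of any set of at most $s$ columns of $B$.

$\mathcal P_1$: Given $A$ and $s\in\mathbb N$, find a matrix attaining
$$\mathrm{OPT}_s(A)=\min\{\|B\|_0:\ B\text{ tolerates }s\text{ failures}\}.$$

$\mathcal P_2$: Given $A$, $s$ and $\beta\in\mathbb N$, decide whether $\mathrm{OPT}_s(A)\le\beta$.

We allow any number of columns. By Lemma 1 below, the limit of $(s+1)n$ columns in [1] gives the same optimum. An algorithm *approximates $\mathcal P_1$ within $\gamma$* if it always returns a matrix that tolerates $s$ failures and has at most $\gamma\,\mathrm{OPT}_s(A)$ non-zero entries.

The analysis in [1] assumes that the eigenvalues are distinct and that a left-eigenbasis is available. We drop the first assumption. Our hard instances satisfy the second, with an exact rational eigenbasis.

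## III. Preliminaries and Terminology

**Proposition 1** (PBH test [18]). *The pair $(A,B)$ is controllable if and only if $v^\dagger B\ne0$ for every left-eigenvector $v$ of $A$.* ⋄

When the spectrum is real, it suffices to consider real eigenvectors. The test gives the following covering formulation, which extends the one in [1].

**Lemma 1.** *$\mathrm{OPT}_s(A)$ is the minimum of $\omega([n])$ over $\omega\in\mathbb N^n$ subject to*
$$\omega(\operatorname{supp}v)\ge s+1\quad\text{for every left-eigenvector }v\text{ of }A.\tag{1}$$
*The minimum is attained with all $\omega_i\le s+1$.* ⋄

The class $\Sigma_2^p$ consists of the problems expressible by an existential and then a universal quantifier, over strings of polynomial length, followed by a polynomial-time predicate. The following problem is $\Sigma_2^p$-complete [19]: given a 3-CNF formula $\varphi(\alpha,\xi)$, decide whether there is an $\alpha$ for which $\varphi(\alpha,\cdot)$ is unsatisfiable.

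Our constructions use finite-dimensional vector spaces over $\mathbb F_2$ as index sets.

**Definition 1.** A *table* on such a space $Y$ is a function $\nu:Y\to\mathbb R$. Its *atoms* are the points of its support. Its *marginal* under a linear map $h$ is the table $y'\mapsto\sum_{h(y)=y'}\nu(y)$. ⋄

**Definition 2.** A point of a set $P\subseteq Y$ is *isolated* by $h$ if no other point of $P$ has the same image. A family $(h_a)_{a\in[D]}$ of linear maps on $Y$ is *$(L,\eta)$-isolating* if, for every $P$ with $|P|\le L$ and uniformly random $a$, the expected number of points of $P$ not isolated by $h_a$ is at most $\eta|P|$. ⋄

We obtain such families from the expanders of Guruswami, Umans and Vadhan.

**Proposition 2** ([12, Theorem 3.3]). *Let $Q\in\mathbb F_q[X]$ be irreducible of degree $d$, and let $H,t$ be positive integers. For $\deg f<d$ and $a\in\mathbb F_q$, put*
$$\Gamma_a(f)=\big((f^{H^j}\bmod Q)(a)\big)_{0\le j<t}.$$
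*Every set $P$ of at most $H^t$ such polynomials satisfies*
$$\sum_{a}|\Gamma_a(P)|\ge\big(q-(d-1)(H-1)t\big)|P|.$$
⋄

## IV. Robust Minimal Controllability for Arbitrary Dynamics

Sections IV-A and IV-B state the results on $\mathcal P_1$ and $\mathcal P_2$. Section IV-C develops the local-to-global theorem behind them, and Section IV-D turns it into eigenspaces.

### A. Approximability

**Theorem 1.** *Fix $0<\varepsilon<1$. A deterministic polynomial-time algorithm maps each 3-CNF formula $\varphi$ to a matrix $A\in\mathbb Q^{n\times n}$ and a rational eigenbasis of $A$. The matrix is the Laplacian of a complete undirected graph with positive weights, it has at most one repeated eigenvalue, and the following hold.*

1. *If $\varphi$ is unsatisfiable, then $B=I_n$ tolerates $\lfloor n^{1-\varepsilon}\rfloor$ failures.*
2. *If $\varphi$ is satisfiable, then $\mathrm{OPT}_s(A)\ge(s+1)\,n^{1-\varepsilon}$ for every $s\ge0$.* ⋄

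In the first case, one actuator per state already gives almost linear fault tolerance. In the second, no design is much cheaper than placing $s+1$ actuators on every state.

**Corollary 1.** *Fix $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm approximates $\mathcal P_1$ within $n^{1-\varepsilon}$, or within $(s+1)^{1-\varepsilon}(\log n)^{\mathcal O(1)}$. This holds already for the Laplacians of Theorem 1 and even integers $s<n$.* ⋄

The matching upper bounds are elementary.

**Proposition 3.** *For every $A$, the concatenation of $s+1$ copies of $I_n$ approximates $\mathcal P_1$ within $n$. The concatenation of $s+1$ copies of the greedy dedicated solution to the MCP approximates it within $(s+1)(1+\ln n)$.* ⋄

**Remark 1.** The hardness comes entirely from robustness. In Theorem 1, all eigenvectors outside one eigenspace have full support, so Gaussian elimination solves the MCP exactly on these instances. ⋄

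**Remark 2.** The state can be reconstructed despite attacks on $q$ sensors exactly when observability survives the removal of any $2q$ sensors [22]. By duality, Corollary 1 also applies to finding the sparsest output matrix for secure state estimation. ⋄

### B. Computational Complexity

For fixed $s$, problem $\mathcal P_2$ is in NP, since the failure sets can be enumerated. The general problem is one level higher.

**Theorem 2.** *Problem $\mathcal P_2$ is $\Sigma_2^p$-complete. Hardness holds even when $s<n$, the matrix $A$ is diagonalizable with integer eigenvalues, and a rational left-eigenbasis is given.* ⋄

Consequently, unless NP = coNP, there is no polynomial-time many-one reduction from $\mathcal P_2$ to set multi-covering, or to integer linear programming.

### C. A Local-to-Global Theorem for Sparse Tables

We would like an eigenvector to encode a table on the set of all truth assignments. That table is exponentially long, so we store only some of its marginals and require them to agree. The difficulty is that entries can cancel. For example, the non-zero table $(-1)^{z_1+z_2}$ on $\mathbb F_2^2$ has zero marginal on each coordinate.

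**Definition 3.** A *test* on a binary space $Z$ is a finite graph whose vertices $i$ carry subspaces $N_i\subseteq Z$. Its *size* is the number of vertices and edges. The *dimension* of vertex $i$ is $\dim Z/N_i$.

A *solution* is a family $\nu$ of tables $\nu_i$ on $Z/N_i$ such that, for every edge $ij$, the tables $\nu_i$ and $\nu_j$ have the same marginal on $Z/(N_i+N_j)$. Its *weight* is $\|\nu\|_0=\sum_i\|\nu_i\|_0$. The marginals of a table $\mu$ on $Z$ form a solution, said to be *induced* by $\mu$.

The test is *$K$-sound* if every solution $\nu$ of weight at most $K$ is induced by a table $\mu$ with $\|\mu\|_0\le\|\nu\|_0$. It *reads* a linear map $\sigma$ if $N_i\subseteq\ker\sigma$ for a designated vertex $i$. The marginal of a solution under $\sigma$ is then computed from $\nu_i$. ⋄

From now on, fix a rational $\delta\in(0,1/10]$. The constants $c_0,c_1,c_2$ and those in $\mathcal O(\cdot)$ depend only on $\delta$. For an integer parameter $m$, put
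$$K=2^{(1-6\delta)m}.$$

**Theorem 3.** *There is a constant $c_0$ with the following property. Let $d\ge m\ge2$ and $m\ge c_0\log d$, and let $\ell$ linear maps of rank at most $m$ on $\mathbb F_2^d$ be given. Then there is a $K$-sound test on $\mathbb F_2^d$ that reads these maps, has all vertex dimensions in $[(1-\delta)m,m]$, and has size at most*
$$(\ell+1)\,d^{c_0}\,2^{c_0\log^2m}.$$
*It can be constructed deterministically in time polynomial in this bound.* ⋄

We will take $m\approx C\log d$ for a large constant $C$. The number of tables is then a small power of their length, while soundness holds up to almost their full length.

The proof has four steps. In them, $c_0$ is taken large enough, so $m$ and $d$ exceed any required constant. The first two steps supply isolating families. The linearity of the maps in Proposition 2 for suitable parameters was observed in [13].

**Lemma 2.** *For $1\le\kappa\le d$, one can construct in time $d^{\mathcal O(1)}$ a $(2^\kappa,d^{-3})$-isolating family of $d^{\mathcal O(1)}$ maps on $\mathbb F_2^d$, each of rank at most $(1+\delta)\kappa+\mathcal O(\log d)$.*

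*In particular, if $d\ge m\ge c_0\log d$, every binary space of dimension at most $d$ has such a family that is $(2K,d^{-3})$-isolating and has ranks at most $m-3$.* ⋄

**Lemma 3.** *Let $(h_a)$ be $(L,\eta)$-isolating on $Y$.*

1. *The property persists under restriction to a subspace and under shrinking the kernels. If $(h'_{ab})_{b\in[D']}$ is $(L,\eta')$-isolating on $h_a(Y)$ for each $a$, then $(h'_{ab}h_a)_{a,b}$ is $(L,\eta+\eta')$-isolating.*
2. *If $\eta<1$, a table with at most $L$ atoms and zero marginals under all $h_a$ is zero.*
3. *For a subspace $W$, the maps $Y/W\to Y/(W+\ker h_a)$ are $(L/|W|,\eta)$-isolating.*
4. *For any binary space $Y'$, the maps $(y',y_1,\dots,y_r)\mapsto(y',h_ay_1,\dots,h_ay_r)$ on $Y'\times Y^r$ are $(L,2r\eta)$-isolating.* ⋄

The third step is a criterion for soundness.

**Lemma 4.** *Let $N_1,\dots,N_D$ be subspaces of $Z$, let $k\ge1$, and put $\eta=1/(10k^2)$. Assume the following.*

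- *(a) For each $a$, the maps $Z/N_a\to Z/(N_a+N_b+N_c)$, indexed by $(b,c)\in[D]^2$, are $(K,\eta)$-isolating.*
- *(b) With probability at least $9/10$ over independent uniform $b_0,\dots,b_k\in[D]$, we have $N_{b_1}\cap\dots\cap N_{b_k}=0$, and any pairwise intersecting cosets of $N_{b_0},\dots,N_{b_k}$ have a common point.*

*Then the complete graph on $N_1,\dots,N_D$ is a $K$-sound test.* ⋄

The fourth step uses this criterion to lower the dimension in two ways. A large step makes rapid progress, and a small step works all the way down to $m$.

**Lemma 5.** *Let $d=\dim Z>m\ge c_0\log d$, and let $\ell$ linear maps of rank at most $m$ on $Z$ be given. One can construct in polynomial time a $K$-sound test of size at most $(\ell+1)d^{\mathcal O(1)}$ that reads them, with either of the following guarantees.*

1. *(Small step) All vertex dimensions lie in $[(1-\delta)m,\ \max\{m,(1-\delta/2)d\}]$.*
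2. *(Large step, available if $d\ge m^{12}$) All vertex dimensions lie in $[m,\ d^{4/5}]$.* ⋄

### D. From Formulas to Eigenspaces

For $z\in Z$, let $v^z$ be the solution induced by the indicator of $z$. It has exactly one non-zero entry in each table.

**Lemma 6.** *From a 3-CNF formula $\varphi$ one can construct, in polynomial time:*

- *an integer $m$, larger than any prescribed constant, and a space $Z=\mathbb F_2^d$ some of whose coordinates are the variables of $\varphi$;*
- *a $(K,1/4)$-isolating family $(h_a)_{a\in[D]}$ on $Z$, with $D\le2^{\delta m}$;*
- *a test with $T\le2^{\delta m}$ vertices, of dimensions in $[(1-\delta)m,m]$, that reads every $h_a$ and every coordinate;*
- *a rational basis of a subspace $V$ of its solutions.*

*These objects have the following properties.*

1. *If $z$ satisfies $\varphi$, then $v^z\in V$.*
2. *Every $\nu\in V$ of weight at most $K$ is induced by a table with at most $K$ atoms, all of which satisfy $\varphi$.*
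3. *If $\varphi$ is satisfiable, there is a distribution on satisfying points $z$ under which each entry of $v^z$ is non-zero with probability at most $2^{-(1-2\delta)m}$.* ⋄

Property 3 is the spreading needed for Theorem 1. The description of *all* light vectors in property 2 is what allows the extra quantifier in Theorem 2.

**Lemma 7.** *Let $V\subseteq\mathbb R^{n_0}$ be a rational subspace, with $n_0\ge3$, and put $V'=\{(v,-v):v\in V\}$. One can construct in polynomial time the Laplacian of a complete graph on $2n_0$ vertices with positive rational weights, together with a rational eigenbasis, such that:*

- *$V'$ is an eigenspace, unless it is zero;*
- *every eigenvector outside $V'$ has a simple eigenvalue and no zero entry.* ⋄

## V. Illustrative Examples

The following three systems show why the sparsest eigenvector does not determine the cost of robustness. Let $n=2k$ and $s=k$, with $k\ge3$. Each system has one $k$-dimensional left-eigenspace $V$. Its other eigenvalues are simple, with eigenvectors of full support. In all three, $\mathrm{OPT}_0=k$, so replication costs $k(k+1)$.

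### A. No Sparse Eigenvector

Let $V$ consist of the values at $1,\dots,2k$ of the polynomials of degree less than $k$. Every non-zero vector of $V$ has at least $k+1$ non-zero entries. Hence $I_n$ tolerates $s$ failures, at cost $2k$.

### B. One Sparse Eigenvector

Let the first coordinate be free, and let the others be the values at $2,\dots,2k$ of a polynomial of degree less than $k-1$. Now a single failure defeats $I_n$. However, placing $k+1$ actuators on the first state and one on every other state satisfies (1). The cost is only $3k$.

### C. Evenly Spread Sparse Eigenvectors

Let $V$ be spanned by the indicators of the pairs $\{2j-1,2j\}$. Each pair needs $k+1$ actuators, so $\mathrm{OPT}_s=k(k+1)$ and replication is optimal.

The attacker's problem separates the first system from the other two. The designer's problem separates the first two from the third. Theorem 1 says that behavior close to the first cannot be efficiently distinguished from behavior close to the third, unless P = NP.

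## VI. Conclusions and Further Research

For arbitrary rational dynamics, with the number of failures part of the input, the decision version of the rMCP is $\Sigma_2^p$-complete. Unless P = NP, replication attains the best possible approximation exponents in both $n$ and $s$.

The hard instances use a number of failures that grows polynomially with $n$, and exactly repeated eigenvalues of unbounded multiplicity. Their rational entries have polynomial bit length. We do not know whether the same hardness holds for unweighted or bounded-degree networks.

## Appendix

The proofs appear in logical order.

### Proof of Lemma 1

By Proposition 1, $B$ tolerates $s$ failures exactly when $\|v^\dagger B\|_0\ge s+1$ for all left-eigenvectors $v$. If row $i$ of $B$ has $\omega_i$ non-zero entries, then $\|v^\dagger B\|_0\le\omega(\operatorname{supp}v)$. Equality holds when the columns of $B$ are $\omega_i$ copies of the $i$-th unit vector, for each $i$. Finally, lowering an entry $\omega_i>s+1$ to $s+1$ preserves (1). ∎

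### Proof of Lemma 2

In Proposition 2, take
$$g=\lceil\log(2d^5)\rceil,\quad b=\lceil g/\delta\rceil,\quad H=2^b,\quad q=2^{b+g},\quad t=\lceil\kappa/b\rceil\le d.$$
Then $q=d^{\mathcal O(1)}$, and $Q$ can be found deterministically in polynomial time [20]. Since $H$ and $q$ are powers of two, each $\Gamma_a$ is $\mathbb F_2$-linear. Restrict it to polynomials with coefficients in $\mathbb F_2$. Its rank is at most $t(b+g)\le(1+\delta)(\kappa+b)$.

For $|P|\le2^\kappa\le H^t$, the expectation of $|P|-|\Gamma_a(P)|$ is at most $d^2H|P|/q\le|P|/(2d^3)$. The number of non-isolated points is at most $2(|P|-|\Gamma_a(P)|)$. This proves the first claim.

For the second, embed the space in $\mathbb F_2^d$ and take $\kappa=(1-3\delta)m$. Then $2^\kappa\ge2K$, and the ranks are at most $(1-2\delta)m+\mathcal O(\log d)\le m-3$. ∎

### Proof of Lemma 3

(1) The first sentence is immediate. For the second, the points isolated by $h_a$ have distinct images. In expectation, at most $\eta'|h_a(P)|\le\eta'|P|$ of those images are not isolated by $h'_{ab}$.

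(2) If the support is non-empty, some $h_a$ isolates one of its points. The marginal at the image of that point is non-zero.

(3) The preimage in $Y$ of a set $P\subseteq Y/W$ has $|P||W|$ points. If a class in $P$ is not isolated modulo $W+\ker h_a$, then none of its $|W|$ points is isolated in the preimage by $h_a$.

(4) Every non-empty subset of $Y$ of size at most $L$ contains a point that is non-isolated with probability at most $\eta$. Call such a point *safe* for the subset.

Given a non-empty $P\subseteq Y'\times Y^r$ with $|P|\le L$, fix a value of $y'$ that occurs in $P$. Then choose $y_1,\dots,y_r$ in turn, with $y_j$ safe among the $j$-th entries of the points that agree with the earlier choices. If the resulting point collides with another point of $P$, then their entries collide at the first position where they differ. This has probability at most $r\eta$.

Remove the point and repeat. This orders $P$ so that each point collides with a later one with probability at most $r\eta$. The number of non-isolated points is at most twice the number that collide with a later point. ∎

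### Proof of Lemma 4

We use induction on the weight $S\le K$ of a solution $\nu$. The case $S=0$ is trivial, so let $S>0$. Regard atoms as cosets in $Z$. Cosets of $N_a$ and $N_b$ intersect exactly when they agree modulo $N_a+N_b$. Isolation of an atom always refers to the support of its own table.

Choose $(a,x)$ uniformly among the $S$ pairs with $x$ an atom of $\nu_a$. If $x$ is isolated modulo $N_a+N_b$, the common marginal of $\nu_a$ and $\nu_b$ is non-zero at its image. Hence some atom of $\nu_b$ intersects $x$. Fix one and call it $y_b=y_b(a,x)$. If $x$ is not isolated modulo $N_a+N_b$, leave $y_b$ undefined.

Call $(b,c)$ *good* if $y_b$ and $y_c$ are defined and $x,y_b,y_c$ are all isolated modulo $N_a+N_b+N_c$.

*A uniform pair is good with probability at least $1-3\eta$.* By (a), $x$ fails to be isolated modulo $N_a+N_b+N_c$ with probability at most $\eta$. If it is isolated, then $y_b$ and $y_c$ are defined.

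Where defined, the map $(a,x,b,c)\mapsto(b,y_b,a,c)$ is injective, because $x$ is the only atom of $\nu_a$ that intersects $y_b$. By (a), at most $\eta SD^2$ quadruples $(b,y,a,c)$ have $y$ an atom of $\nu_b$ that is not isolated modulo $N_a+N_b+N_c$. Thus $y_b$ is defined but non-isolated with probability at most $\eta$. The same holds for $y_c$.

*For a good pair, $y_b$ intersects $y_c$, and $\nu_b(y_b)=\nu_c(y_c)=\nu_a(x)$.* The three tables have the same marginal on $Z/(N_a+N_b+N_c)$. The three atoms are isolated and lie over the same point, so their values are equal. Moreover, $y_b$ is isolated modulo $N_b+N_c$, so some atom $y'$ of $\nu_c$ intersects it. This atom agrees with $y_c$ modulo $N_a+N_b+N_c$, and therefore $y'=y_c$.

Now draw $b_0,\dots,b_k$ independently and uniformly. With probability at least
$$\tfrac9{10}-3\eta\tbinom{k+1}2>\tfrac12,$$
all pairs $(b_i,b_j)$ with $i<j$ are good and the event in (b) holds. Fix $a,x,b_1,\dots,b_k$ so that this happens for more than half of the values of $b_0$. The cosets $y_{b_1},\dots,y_{b_k}$ then have a unique common point $z$. For each of these values of $b_0$, we have $y_{b_0}=z+N_{b_0}$, and this atom has value $\nu_a(x)$.

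Subtract from $\nu$ the solution induced by the single value $\nu_a(x)$ at $z$. More than half of the tables lose an atom, and each other table gains at most one. The weight therefore decreases. By induction, the new solution is induced by a table with at most $S-1$ atoms. Adding back the value at $z$ completes the proof. ∎

### Proof of Lemma 5

Both tests consist of a complete graph, called the *core*, and additional vertices that read the given maps. For a solution $\nu$ of weight at most $K$, Lemma 4 will give a table $\mu$ with $\|\mu\|_0\le\|\nu\|_0$ that induces the core tables. The following rule handles the other vertices.

*Attachment rule.* Suppose $\mu$ induces $\nu_j$ for a family of neighbors $j$ of $i$, and the maps $Z/N_i\to Z/(N_i+N_j)$ are $(2K,1/2)$-isolating. Then $\mu$ induces $\nu_i$. To see this, apply Lemma 3(2) to the difference between $\nu_i$ and the marginal of $\mu$.

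**Small step.** Put $r=\lfloor\delta d\rfloor$ and apply Lemma 2 with $\kappa=(1-3\delta)d$. The ranks are at most $(1-2\delta)d+\mathcal O(\log d)\le d-r$. Choose an $r$-dimensional subspace $N_a$ of each kernel. These subspaces form the core.

Let $W$ be any subspace of dimension at most $2r$. Since $2^\kappa/|W|\ge2^{(1-5\delta)d}\ge2K$, parts (1) and (3) of Lemma 3 show that
$$\text{the maps }Z/W\to Z/(W+N_b)\text{ are }(2K,d^{-3})\text{-isolating}.\tag{2}$$
Apply (2) with $W=N_a$ and then with $W=N_a+N_b$. By composition, condition (a) of Lemma 4 holds with $k=2$.

If $W\cap N_b\ne0$, no point of $W$ is isolated modulo $N_b$. As $|W|\le2^\kappa$, this has probability at most $d^{-3}$. Hence the sum $N_{b_0}+N_{b_1}+N_{b_2}$ is direct with probability at least $1-2d^{-3}$. In that case, take pairwise intersecting cosets $y_0,y_1,y_2$ and points $z\in y_1\cap y_2$ and $z_0\in y_0$. Then
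$$z-z_0\in(N_{b_0}+N_{b_1})\cap(N_{b_0}+N_{b_2})=N_{b_0},$$
so $z\in y_0$. This proves (b).

For each given map $\sigma$, choose $W\subseteq\ker\sigma$ of dimension $\min\{r,d-m\}$. Add a vertex carrying $W$, adjacent to the whole core. It reads $\sigma$, and the attachment rule applies by (2). Every vertex has dimension $d-r$ or $\max\{d-r,m\}$, as required.

**Large step.** Let $R$ be the largest integer with $\binom{R+2}3\le d-m$, and let $E=\mathbb F_2^R$ have basis $e_1,\dots,e_R$. The symmetric trilinear forms on $E$ make up a space of dimension $\binom{R+2}3$. We may therefore write the points of $Z$ as $z=(y,f)$. Here $f$ is such a form, and $y$ lies in a space of dimension between $m$ and $m+\binom{R+2}2$. Write $f[F,G,H]$ for the restriction of $f$ to a product of three subspaces.

Apply the second part of Lemma 2 to the dual space $E^*$. Let $E_a\subseteq E$ be the annihilator of the kernel of the $a$-th map. Then $\dim E_a\le m$, and the restriction maps $E^*\to E_a^*$ are $(2K,d^{-3})$-isolating.

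If $\dim F\le m+1$, then $f[F,E,G]$ is a list of at most $(m+1)R$ elements of $E^*$. Since $R^3\le6d$, we have $2(m+1)Rd^{-3}\le1/(20R^2)$. By Lemma 3(4), for every linear map $\tau$ on $Z$, the maps
$$\big(\tau(z),f[F,E,G]\big)\longmapsto\big(\tau(z),f[F,E_b,G]\big),\qquad b\in[D],\tag{3}$$
are $(2K,1/(20R^2))$-isolating.

*The core.* Let $N_a$ be the kernel of $z\mapsto(y,f[E_a,E,E])$. Using (3) twice, together with symmetry, the passage from these data to $(y,f[E_a,E_b,E_c])$ is $(2K,1/(10R^2))$-isolating. The latter data vanish on $N_a+N_b+N_c$. Thus (a) holds with $k=R$.

For (b), apply isolation to the set $\{0,\psi\}$, where $\psi\in E^*$ is non-zero. It shows that $\psi$ vanishes on $E_b$ with probability at most $d^{-3}$. A random $E_b$ therefore enlarges any fixed proper subspace of $E$ with probability at least $1-d^{-3}$. Hence $E_{b_1},\dots,E_{b_R}$ span $E$ with probability at least $1-Rd^{-3}\ge9/10$. Assume that they do. Then $N_{b_1}\cap\dots\cap N_{b_R}=0$.

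Let $(y_i,f_i)$, for $0\le i\le R$, represent pairwise intersecting cosets of the $N_{b_i}$. All $y_i$ are equal, and $f_i=f_j$ on $E_{b_i}\times E_{b_j}\times E$. For $\rho=\sum_i\rho_i$ with $\rho_i\in E_{b_i}$, define
$$f(\rho,\cdot,\cdot)=\sum_if_i(\rho_i,\cdot,\cdot).$$
When the second argument is $\rho'\in E_{b_j}$, the right-hand side equals $f_j(\rho,\rho',\cdot)$. Such vectors $\rho'$ span $E$, so $f$ is well defined and trilinear. Also,
$$f(\rho,\rho',\cdot)=f_j(\rho',\rho,\cdot)=f(\rho',\rho,\cdot).$$
Thus $f$ is symmetric in its first two arguments, and it is symmetric in the last two by construction. The point $(y_0,f)$ lies in all the cosets, which proves (b).

*Reading a map.* Regard a given $\sigma$ as taking values in $\mathbb F_2^m$. There are linear maps $\sigma_j$ with
$$\sigma(y,f)=\sigma_0(y)+\sum_{j=1}^R\sigma_j\big(f(e_j,\cdot,\cdot)\big).$$
Let $\tau_j(z)$ be the sum of the terms with index at most $j$. For $j\in[R]$ and $a\in[D]$, add a vertex $(\sigma,j,a)$ carrying the kernel of
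$$z\mapsto\big(y,\ \tau_{j-1}(z),\ f[E_a+\langle e_j\rangle,E,E]\big).$$
These data determine $\tau_j(z)$. Let $(\sigma,0,a)$ denote the core vertex $a$, whose data determine $\tau_0(z)$.

Join $(\sigma,j,a)$ to every $(\sigma,j-1,b)$. The data at both ends determine
$$\big(y,\ \tau_{j-1}(z),\ f[E_a+\langle e_j\rangle,E_b,E]\big).$$
By (3), the attachment rule applies successively for $j=1,\dots,R$. Any vertex $(\sigma,R,a)$ reads $\tau_R=\sigma$.

The size is $\mathcal O((\ell+1)RD^2)$. Each vertex determines $y$, so its dimension is at least $m$. Its dimension is also $\mathcal O(mR^2)=\mathcal O(d^{3/4})$, hence at most $d^{4/5}$. ∎

### Proof of Theorem 3

Keep $m$ fixed and recurse on the dimension $d'$ of the current space $Z$, where $(1-\delta)m\le d'\le d$. If $d'\le m$, use a single vertex carrying the zero subspace. Otherwise, let $G$ be the test of Lemma 5, using the large step whenever it is available.

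For each edge $ij$ of $G$, Lemma 2 gives a $(2K,1/2)$-isolating family on $Z/(N_i+N_j)$. It consists of $D'=(d')^{\mathcal O(1)}$ maps of rank at most $m$. For each vertex $i$, recursively construct a test $G_i$ on $Z/N_i$ that reads the families of all incident edges and the given maps assigned to $i$.

Take the disjoint union of the $G_i$ and pull their subspaces back to $Z$. For each edge $ij$ and each map $h$ in its family, join the vertex reading $h$ in $G_i$ to the vertex reading $h$ in $G_j$. Both subspaces lie in the kernel of $h$, viewed as a map on $Z$. The new edge therefore forces equal marginals under $h$.

*Soundness.* Let $\nu$ be a solution of weight at most $K$. Its restriction to $G_i$ is induced by a table $\mu_i$ on $Z/N_i$, and $\sum_i\|\mu_i\|_0\le\|\nu\|_0$. For an edge $ij$, consider the difference of the marginals of $\mu_i$ and $\mu_j$ on $Z/(N_i+N_j)$. It has at most $K$ atoms and zero marginal under every $h$ in the family, so it is zero by Lemma 3(2). Thus $(\mu_i)$ is a solution of $G$. Soundness of $G$ gives the required $\mu$.

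*Size.* Suppose $\ell'$ maps are given at the current call, and $\ell_i$ are passed to vertex $i$. Then
$$\sum_i(\ell_i+1)+\#\{\text{new edges}\}\le\ell'+3D'\cdot\operatorname{size}(G)\le(\ell'+1)(d')^{c_1}.$$
By induction, the final size is at most $\ell+1$ times the largest product of the factors $(d')^{c_1}$ along a branch of the recursion.

The large steps contribute at most $\prod_{j\ge0}d^{c_1(4/5)^j}=d^{5c_1}$. A branch has $\mathcal O(\log m)$ small steps, each contributing at most $m^{12c_1}$. This gives the size bound. Apart from Lemma 2, the construction uses only linear algebra over $\mathbb F_2$, which gives the time bound. ∎

### Proof of Lemma 6

Let $p$ be a prime that exceeds both the length of $\varphi$ and a sufficiently large constant, and is at most a constant multiple of that length. Put $d=p^2$ and $m=\lceil C\log p\rceil$, where the integer constant $C\ge2c_0$ is chosen below. Index the coordinates of $Z=\mathbb F_2^d$ by $\mathbb F_p^2$.

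Take $(h_a)$ from the second part of Lemma 2. Use Theorem 3 to build a test that reads all maps
$$z\mapsto(h_az,\ z_{i_1},z_{i_2},z_{i_3}),\tag{4}$$
for every $a$ and every triple of coordinates, with repetitions allowed. For fixed $C$ and large $p$, we have $2^{c_0\log^2m}\le p$. Hence $D$ and the size of the test are at most $p^{c_2}$, for an integer $c_2$ *independent of $C$*. Choose $C\ge c_2/\delta$. Then $T,D\le2^{\delta m}$, and every table has length polynomial in $p$.

*Placing the variables.* The test does not depend on which coordinates represent the variables, so we may choose them now. For each vertex $i$, choose a set $I_i$ of coordinates whose unit vectors give a basis of $Z/N_i$. Then $(1-\delta)m\le|I_i|\le m$.

Put $t=c_2+1$. Let $J\subseteq\mathbb F_p^2$ be the graph of a uniformly random polynomial of degree less than $t$. Any $t$ given distinct points lie in $J$ with probability at most $p^{-t}$. Therefore
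$$\Pr\big[\,|J\cap I_i|\ge t\text{ for some }i\,\big]\le p^{c_2}(m/p)^t=m^t/p<1.$$
By trying all $p^t$ polynomials, find a $J$ with $|J\cap I_i|<t$ for every $i$. Identify the variables of $\varphi$ with distinct coordinates in $J$.

*The subspace.* For each clause and each $a$, consider the marginal under the map (4) that reads the variables of that clause. Require it to vanish at every point whose last three bits falsify the clause. Let $V$ be the space of solutions that meet these linear conditions. Gaussian elimination gives a rational basis, and property 1 is clear.

For property 2, let $\nu\in V$ have weight at most $K$. By soundness, it is induced by a table $\mu$ with at most $K$ atoms. Suppose the set $P$ of atoms that falsify some fixed clause is non-empty. Some $h_a$ isolates a point $z$ within $P$. Every atom with the same image as $z$ under the corresponding map (4) belongs to $P$. The marginal at that image is therefore $\mu(z)\ne0$, contradicting $\nu\in V$.

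For property 3, fix a satisfying assignment and choose all other coordinates of $z$ independently and uniformly. Condition on the coordinates outside $I_i\setminus J$. The class $z+N_i$ is then uniform over
$$2^{|I_i\setminus J|}\ge2^{(1-\delta)m-t}\ge2^{(1-2\delta)m}$$
distinct classes. ∎

### Proof of Lemma 7

Put $n=2n_0$. Note that $V'\perp\mathbf 1$, and let $U=(V'+\langle\mathbf 1\rangle)^\perp$. The space $U$ contains every $(w,w)$ whose entries sum to zero. Hence $r=\dim U\ge2$, and no coordinate vanishes identically on $U$.

Compute a rational orthogonal basis $g_1,\dots,g_r$ of $U$. For an integer $\theta\ge1$, put
$$w=\sum_l\theta^lg_l,\qquad g_j'=\|w\|_2^2\,g_j-2(g_j^\intercal w)\,w.$$
This is a scaled reflection, so the $g_j'$ also form an orthogonal basis of $U$. The $i$-th entry of $g_j'$ is
$$(g_j)_i\sum_l\|g_l\|_2^2\,\theta^{2l}-2\|g_j\|_2^2\sum_l(g_l)_i\,\theta^{j+l}.$$

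This polynomial in $\theta$ is non-zero. If $(g_j)_i=0$, its second term is non-zero. Otherwise, the first term contains the degrees $2$ and $2r$, which cannot both lie in the range $[j+1,j+r]$ of the second term. There are at most $n^2$ such polynomials, each of degree at most $2n$. Hence some $\theta\le2n^3+1$ makes all entries non-zero. With this $\theta$, set
$$A=\sum_{j=1}^rj\,\frac{g_j'g_j'^{\,\intercal}}{\|g_j'\|_2^2}+n\big(nI_n-\mathbf 1\mathbf 1^\intercal\big).$$

The sum over $j$ has spectral norm $r<n$, so every off-diagonal entry of $A$ is negative. Since $A$ is symmetric and $A\mathbf 1=0$, it is a Laplacian of the required kind. It acts as $0$ on $\mathbf 1$, as $n^2$ on $V'$, and as $n^2+j$ on $g_j'$. ∎

### Proof of Theorem 1

Choose $\delta\le\min\{\varepsilon/8,1/10\}$. Apply Lemma 6, and then apply Lemma 7 to $V$. The state dimension satisfies
$$2^{(1-\delta)m}\le n\le2T2^m\le2^{(1+2\delta)m}.$$
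Consequently, $K\ge n^{(1-6\delta)/(1+2\delta)}\ge n^{1-\varepsilon}$.

If $\varphi$ is unsatisfiable, Lemma 6(2) shows that every non-zero vector of $V$ has weight greater than $K$. All eigenvectors outside $V'$ have full support. Every eigenvector therefore has more than $n^{1-\varepsilon}$ non-zero entries, which proves the first claim.

If $\varphi$ is satisfiable, let $\omega$ satisfy (1), and draw $z$ as in Lemma 6(3). The vector $(v^z,-v^z)$ is an eigenvector of $A$. Taking expectations in (1) gives
$$s+1\le\mathbb E\,\omega\big(\operatorname{supp}(v^z,-v^z)\big)\le2^{-(1-2\delta)m}\,\omega([n]).$$
By Lemma 1, $\mathrm{OPT}_s(A)\ge(s+1)2^{(1-2\delta)m}\ge(s+1)n^{1-\varepsilon}$. ∎

### Proof of Corollary 1

We may take $\varepsilon$ rational. Apply Theorem 1 with $\varepsilon/3$; the construction lets $n$ exceed any fixed constant. Let $s$ be the largest even integer not exceeding $n^{1-\varepsilon/3}$.

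If $\varphi$ is unsatisfiable, then $\mathrm{OPT}_s(A)\le n$. Otherwise,
$$\mathrm{OPT}_s(A)\ge\tfrac12n^{2-2\varepsilon/3}>n^{2-\varepsilon}.$$
An $n^{1-\varepsilon}$-approximation thus has at most $n^{2-\varepsilon}$ non-zero entries exactly when $\varphi$ is unsatisfiable, and so decides satisfiability. Finally, $(s+1)^{1-\varepsilon}(\log n)^{\mathcal O(1)}\le n^{1-\varepsilon/2}$ for $s<n$ and large $n$. The second claim therefore follows from the first. ∎

### Proof of Proposition 3

Among $s+1$ copies of a controlling matrix, one copy survives any $s$ failures. The first bound follows from $\mathrm{OPT}_s(A)\ge s+1$.

With dedicated inputs, the dimension of the controllable subspace is the dimension of a sum of subspaces, one for each actuated state. It is therefore a monotone, submodular, integer-valued function of the actuated set, bounded by $n$. By [21], greedy selection reaches dimension $n$ with at most $1+\ln n$ times the minimum number of states. That minimum is $\mathrm{OPT}_0(A)\le\mathrm{OPT}_s(A)$, which gives the second bound. ∎

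### Proof of Theorem 2

*Membership.* Guess $\omega$ with $\omega([n])\le\beta$. By Proposition 1, condition (1) holds exactly when, for every $\mathcal F\subseteq[n]$ with $\omega(\mathcal F)\le s$, the unit vectors outside $\mathcal F$ control $A$. For a given $\mathcal F$, this is a rank computation on the controllability matrix.

*Hardness.* Given $\varphi(\alpha,\xi)$, apply Lemma 6 with $\delta=1/10$. Set
$$s=T+3TD\le4\cdot2^{2\delta m}\le K.$$
For $\nu\in V$, let $\Phi(\nu)$ be the vector that lists:

- all entries of $\nu$;
- $3T$ copies of the marginal of $\nu$ under each $h_a$;
- for each variable $\alpha_j$, the two entries of the marginal of $\nu$ on that coordinate, at positions called $(j,0)$ and $(j,1)$.

Call these positions the *main states*. Partition them into *groups*: each pair $\{(j,0),(j,1)\}$ is a group, and every other main state is a group by itself. Give each group $s+1$ new *private states*. A group then has $s+2$ *sites*: site $0$ is the group itself, and sites $1,\dots,s+1$ are its private states. Let $n$ be the total number of states, so that $s<n$.

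For each group $g$, let $V_g$ consist of the vectors that equal $\lambda+i\lambda'$ on site $i$ of $g$, for some $\lambda,\lambda'\in\mathbb R$, and vanish elsewhere. Extend the vectors of $\Phi(V)$ by zero on the private states. The spaces $V_g$ and $\Phi(V)$ are linearly independent, since a vector of $V_g$ is determined by its private entries.

Complete their bases to a basis of $\mathbb R^n$ using vectors $(1,\theta,\dots,\theta^{n-1})$ with $\theta\in[n]$. Assign a different integer eigenvalue to each of these spaces and to each added vector. This defines a rational diagonalizable matrix $A$ with the prescribed left-eigenspaces. Let $\beta$ be $s+2$ times the number of groups.

*The budget forces a Boolean choice.* A non-zero vector of $V_g$ vanishes on at most one site of $g$, and each site is the zero of some such vector. Let $X$ be the total value of $\omega$ on the sites of $g$. Condition (1) for $V_g$ says that
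$$X-\omega(\text{site }i)\ge s+1,\qquad i=0,\dots,s+1.$$
Summing gives $X\ge s+2$, and equality forces the value $1$ on every site.

Thus a feasible $\omega$ within budget has value $1$ on every site of every group. Conversely, each such $\omega$ meets the budget and satisfies (1) for all $V_g$ and all added vectors. These vectors $\omega$ correspond bijectively to assignments $\alpha$, by placing the actuator of pair $j$ on $(j,1-\alpha_j)$. It remains to check (1) on $\Phi(V)$.

For $z$ satisfying $\varphi$, let $\alpha(z)$ be its assignment to the first block of variables. Then
$$\omega\big(\operatorname{supp}\Phi(v^z)\big)=s+\big|\{j:\alpha_j(z)\ne\alpha_j\}\big|.\tag{5}$$
If $\varphi(\alpha,\cdot)$ is satisfiable, (5) shows that $\omega$ is infeasible.

Suppose instead that $\varphi(\alpha,\cdot)$ is unsatisfiable, and let $\nu\in V$ be non-zero. If $\|\nu\|_0>K$, then $\omega(\operatorname{supp}\Phi(\nu))>s$. Otherwise, by Lemma 6(2), $\nu$ is induced by a non-zero table with at most $K$ atoms, all satisfying $\varphi$.

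- If there is one atom $z$, then $\alpha(z)\ne\alpha$, and (5) is at least $s+1$.
- If there are at least two atoms, the maps $h_a$ isolate on average at least $3/2$ of them. The copied marginals then contribute at least $\frac92TD>s$.

Hence $\omega$ is feasible. We conclude that $\mathrm{OPT}_s(A)\le\beta$ exactly when some $\alpha$ makes $\varphi(\alpha,\cdot)$ unsatisfiable. ∎
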